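\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oeps}{\bar{\varepsilon}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPs}{\mathcal{P}^\star}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oM}{\overline{M}}
\newcommand{\bpi}{\boldsymbol{\pi}}
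\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Risk}{\mathbf{Risk}(T)}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Env}{\mathsf{Env}}

\title{Hybrid Decision Making at a Single Scale:\\ A Short Proof of the PAC Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chen and Rakhlin that the hybrid Decision-Estimation Coefficient (DEC) bounds, from both sides, the minimax PAC risk against a constrained adaptive adversary. We give a short, self-contained proof that uses no auxiliary complexity measure. The upper bound comes from averaging the learner's weights with a Bayesian posterior and taking a majority vote. The lower bound comes from clipping a likelihood ratio. Beyond elementary inequalities, the only tool is the separating hyperplane theorem in finite dimension. The argument also removes the growth condition from the high-probability upper bound.
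\end{abstract}

\section{Introduction}

The Decision-Estimation Coefficient (DEC) \citep{FKQR21,FGH23} measures the hardness of an interactive learning problem through a game that lasts one round. \citet{CR25} carried this theory over to \emph{hybrid Decision Making with Structured Observations} (hybrid DMSO), where an adversary commits to one of several known sets of models and then moves freely inside that set. Stochastic and fully adversarial environments are special cases, as are statistical queries, local privacy and Huber contamination. Their main theorem (Theorem~1 of their paper, made precise in Theorems~7 and~8) bounds the minimax PAC risk from above and below by one quantity, the \emph{hybrid DEC}.

The statement involves one coefficient, but the proof passes through three more. For the upper bound, an analysis of exponential weights controls the risk by an Exploration-by-Optimization coefficient. That coefficient is bounded by an offset DEC, using two applications of Ky Fan's minimax theorem, a truncated variational formula for the Hellinger affinity, and a comparison between posterior and observation distances. A dyadic construction then bounds the offset DEC by the hybrid DEC at all larger scales, and a growth condition collapses these scales to one. The lower bound goes through a quantile DEC and imports Jayram's chain rule for the Hellinger distance.

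In this paper, we prove both bounds directly from the definition of the hybrid DEC.

\subsection{Contributions}

Our proof has two lemmas, one for each direction. We invoke no result from the DEC literature.
\begin{itemize}
\item \textbf{Lower bound.} We cap the running square-root likelihood ratio at $1$. Expanding a square then gives a change-of-measure inequality (Lemma~\ref{lem:clip}), which replaces both the chain rule and the quantile DEC.
\item \textbf{Upper bound.} We charge the learner only for the rounds in which its loss exceeds a fixed threshold. Against any prior, the midpoint of the current weights and the posterior pays this charge, by the AM--GM inequality (Lemma~\ref{lem:step}). One separating hyperplane, applied on a finite net, removes the prior. The offset DEC and the two conversions on either side of it are no longer needed.
\end{itemize}
Because only one scale is used, the high-probability upper bound holds with no growth condition. We treat the PAC theorem only; the regret bounds of \citet{CR25} are separate results. One auxiliary lower bound in their paper, for non-metric losses, needs a correction (Remark~\ref{rem:fix}).

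\subsection{Related work}

\paragraph{Exploration-by-Optimization.}
Our learner is a variant of the $\mathsf{ExO}^+$ algorithm of \citet{FRSS22} and \citet{CR25}, whose analyses are the closest to ours. Choosing the exploration distribution and the weight update together, by solving a game, is due to \citet{LS20} and \citet{LG21}. So is bounding the value of that game against a prior; see also \citet{LS19}. The weight ratio in Lemma~\ref{lem:step} is the exponential term of the $\mathsf{ExO}^+$ objective in other coordinates. What we change is the payoff and the response to the prior.

\paragraph{Posterior updates.}
\citet{XZ23} update the weights to the posterior of an optimized belief; see \citet{Xu26} for a recent treatment. \citet{LWZ25} apply this method to hybrid environments. They bound expected regret by a Kullback--Leibler offset DEC, whereas the theorem considered here concerns the constrained Hellinger DEC. Averaging two densities to keep their ratio bounded is a familiar device in the analysis of maximum likelihood \citep{vdG93}.

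\paragraph{Counting bad rounds.}
In the stochastic setting, \citet{FGH23} use the constrained DEC directly, by showing that an online model estimate is accurate in most rounds. \citet{WGS23} prove mistake bounds in terms of a Hellinger gap under adversarially chosen noise, in a setting without exploration. Our final vote is the median trick in a metric space \citep{NY83}.

\paragraph{Lower bounds.}
Running the algorithm on a reference model, and realizing mixtures by stationary adversaries, are standard steps \citep{FKQR21,FRSS22,CFHQRX24}. The usual change of measure is the chain rule of \citet{Jay09}, in the form of \citet[Lemma~D.2]{FHQR24}. Bounds on variation distance through accumulated conditional Hellinger distances go back to \citet{KLS86}. Lemma~\ref{lem:clip} is a one-sided inequality of this kind, and our contribution there is its short proof.

\section{Overview of Results}

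We first recall the setting of \citet{CR25}, and then state their theorem with explicit constants.

\subsection{Hybrid DMSO}

Let $\Pi$ be a decision space, $\Phi$ a class of measurements, and $\bPi=\Pi\times\Phi$. A \emph{model} is a probability kernel $M:\bPi\to\Delta(\cO)$.\footnote{We take the $\sigma$-algebra of $\cO$ to be countably generated, so that densities between kernels have jointly measurable versions.} A \emph{constraint} is a nonempty set of models. The learner knows a class $\sP$ of constraints, from which the environment secretly fixes $\cPs$. In each round $t=1,\dots,T$:
\begin{itemize}
\item The environment picks $M^t\in\cPs$ and, simultaneously, the learner picks $\bpi_t\in\bPi$. Both may randomize and use the past.
\item The learner sees $o_t\sim M^t(\bpi_t)$.
\end{itemize}
An environment is \emph{stationary} if it draws the $M^t$ independently from a fixed distribution on $\cPs$. In this way it can simulate any fixed model in the convex hull $\co(\cPs)$.

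\paragraph{Learning objective.}
A loss $L:\sP\times\Pi\to[0,\infty)$ is given, and we write $L(\cP,p)=\EE_{\pi\sim p}L(\cP,\pi)$. After round $T$ the learner outputs $\hpi\sim\widehat p$ and incurs $\Risk=L(\cPs,\widehat p)$.

\begin{definition}[Metric-based loss]
We call $L$ metric-based if $L(\cP,\pi)=\rho(\pi^{\cP},\pi)$ for a pseudo-metric $\rho$ on $\Pi$ and points $\pi^{\cP}\in\Pi$.
\end{definition}

For such a loss, the triangle inequality gives
\begin{equation}\label{eq:tri}
\rho(\pi^{\cP},\pi^{\cP'})\le L(\cP,p)+L(\cP',p)\qquad\text{for all }p\in\Delta(\Pi).
\end{equation}

\subsection{The hybrid DEC and the main theorem}

Let $D_{\rm H}^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and for $q\in\Delta(\bPi)$ put $H_q(M,\oM)=\EE_{\bpi\sim q}D_{\rm H}^2(M(\bpi),\oM(\bpi))$. Let $\cM^+=\co(\bigcup_{\cP\in\sP}\cP)$. The hybrid DEC, written $\textsf{p-dec}^{\mathsf H}_\eps(\sP)$ by \citet{CR25}, is
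\begin{equation}\label{eq:dec}
\dec_\eps=\sup_{\oM\in\cM^+}\ \inf_{\substack{p\in\Delta(\Pi)\\ q\in\Delta(\bPi)}}\ \sup_{\cP\in\sP}\Big\{L(\cP,p)\ \Big|\ \inf_{M\in\co(\cP)}H_q(M,\oM)\le\eps^2\Big\},
\end{equation}
with $\sup\emptyset=0$. It is nondecreasing in $\eps$ and constant for $\eps\ge1$.

The original upper bound has the following two hypotheses. It is trivial when $|\sP|$ is $1$ or infinite, so we exclude these cases.

\begin{assumption}[Compactness]\label{as:compact}
We have $2\le|\sP|<\infty$, and $\bigcup_{\cP\in\sP}\co(\cP)$ is totally bounded for the distance $\sup_{\bpi}D_{\rm H}(M(\bpi),M'(\bpi))$.
\end{assumption}

\begin{assumption}[Moderate decay]\label{as:decay}
There is $\kappa\ge1$ such that $\dec_{\lambda\eps}\le\kappa\lambda\,\dec_\eps$ for all $\lambda\ge1$ and $\eps>0$.
\end{assumption}

\begin{theorem}[PAC lower and upper bounds; \citealp{CR25}]\label{thm:main}
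Let $T\ge1$ and let $L$ be metric-based. Then
\[
\frac18\,\dec_{1/(4\sqrt T)}\ \le\ \inf_{\Alg}\sup_{\Env}\EE[\Risk]\ \le\ 8\kappa\,\dec_{\sqrt{\log(T|\sP|)/T}},
\]
where $\Env$ ranges over adaptive environments constrained by $\sP$. The upper bound holds under Assumptions~\ref{as:compact} and~\ref{as:decay}, and the lower bound needs neither.
\end{theorem}

The original statement suppresses logarithmic factors. The $\log T$ displayed here arises only in passing from high probability to expectation (Appendix~\ref{app:main}).

\section{Guarantees for PAC Learning}

We now state the two halves of Theorem~\ref{thm:main} in their sharper forms, which also cover general bounded losses.

\subsection{Lower bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a $T$-round algorithm, and let $R$ be the supremum of $\EE[\Risk]$ over stationary environments.

(1) If $L$ is metric-based, then $R\ge\frac18\dec_{1/(4\sqrt T)}$.

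(2) If $L$ takes values in $[0,1]$, then $\sqrt R\ge\sqrt{\dec_\eps}-\eps\sqrt{2T}$ for every $\eps>0$. In particular, $R\ge\frac12\dec_\eps$ whenever $24T\eps^2\le\dec_\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(1) implies the metric bound of \citet[Theorem~7]{CR25}, which has the smaller radius $1/(20\sqrt T)$. The last claim of part~(2) is the form of their general-loss bound that they give just after that theorem.

\begin{remark}\label{rem:fix}
Their Theorem~7 prints the general-loss bound as $R\ge\dec_\eps-\delta$ with $\eps=\frac1{13}\sqrt{\delta/T}$. This form fails for small $\delta$. Take $T=1$ and test $\mathrm{Bern}(\frac{1+\eps}2)$ against $\mathrm{Bern}(\frac{1-\eps}2)$ under the $0$--$1$ loss. Both are within Hellinger distance $\eps$ of $\mathrm{Bern}(\frac12)$, so $\dec_\eps=\frac12$. Following the observed bit has risk $\frac{1-\eps}2$, which is below $\frac12-\delta$ when $\delta<26^{-2}$. Their main theorem does not use this clause.
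\end{remark}

\subsection{Upper bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:compact} hold, let $\delta\in(0,1]$, and put $\oeps(T)=\sqrt{\log(|\sP|/\delta)/T}$. In each case below, some algorithm achieves the stated bound with probability at least $1-\delta$ in every adaptive environment.

(1) If $L$ is metric-based, $\Risk\le2\,\dec_{2\oeps(T)}$. The output is always one of the points $\pi^{\cP}$.

(2) If $L$ takes values in $[0,1]$ and $\Delta>0$, $\Risk\le\dec_{\oeps(\Delta T)}+3\Delta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Under moderate decay, the bound in part~(1) is at most $4\kappa\,\dec_{\oeps(T)}$, so we recover both guarantees of \citet[Theorem~8]{CR25}. Theorem~\ref{thm:upper} also applies when the DEC drops to zero at a positive radius, as it does in testing between two coins. Moderate decay excludes such problems.

\paragraph{Key ingredients for the upper bound.}
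The learner keeps a probability vector of weights on $\sP$ and proposes an answer in every round. We arrange that the weight of $\cPs$ grows, in harmonic mean, by a factor of about $e^{\eps^2}$ for each wrong proposal. That weight starts at $1/|\sP|$ and cannot exceed $1$, so only about $\eps^{-2}\log|\sP|$ proposals are wrong. Once this is fewer than half of the rounds, a vote finds a good decision.

\section{Conclusion}

The PAC bounds for hybrid DMSO follow from the definition of the hybrid DEC and two elementary lemmas. Like $\mathsf{ExO}^+$, our learner solves a game over the whole model class in every round, and we make no claim about its running time.

\begin{thebibliography}{99}
\small

\bibitem[Chen and Rakhlin(2025)]{CR25}
F.~Chen and A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

\bibitem[Chen et~al.(2024)]{CFHQRX24}
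F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.

\bibitem[Foster et~al.(2021)]{FKQR21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2022)]{FRSS22}
D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.

\bibitem[Foster et~al.(2023)]{FGH23}
D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.

\bibitem[Foster et~al.(2024)]{FHQR24}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

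\bibitem[Jayram(2009)]{Jay09}
T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX-RANDOM}, 2009.

\bibitem[Kabanov et~al.(1986)]{KLS86}
Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probability Theory and Related Fields}, 71(1), 1986.

\bibitem[Lattimore and Gy\"orgy(2021)]{LG21}
T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.

\bibitem[Lattimore and Szepesv\'ari(2019)]{LS19}
T.~Lattimore and Cs.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and Cs.~Szepesv\'ari. Exploration by optimisation in partial monitoring. In \emph{COLT}, 2020.

\bibitem[Liu et~al.(2025)]{LWZ25}
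H.~Liu, C.-Y. Wei, and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[van~de Geer(1993)]{vdG93}
S.~van~de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Annals of Statistics}, 21(1), 1993.

\bibitem[Wu et~al.(2023)]{WGS23}
C.~Wu, A.~Grama, and W.~Szpankowski. Robust online classification: From estimation to denoising. arXiv:2309.01698, 2023.

\bibitem[Xu(2026)]{Xu26}
Y.~Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

\bibitem[Xu and Zeevi(2023)]{XZ23}
Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. In \emph{ICML}, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Lower Bounds}\label{app:lower}

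Fix the algorithm. We write $\PP^M$ and $\EE^M$ for probability and expectation when every observation is generated by the model $M$.

\subsection{Change of measure}

\begin{lemma}\label{lem:clip}
Let $M,\oM$ be models, and let $q=\frac1T\sum_{t=1}^T\PP^{\oM}(\bpi_t\in\cdot)$. For every function $f$ of the output $\hpi$ with values in $[0,1]$,
\[
\sqrt{\EE^{M}f}\ \ge\ \sqrt{\EE^{\oM}f}-\sqrt{2T\,H_q(M,\oM)}.
\]
\end{lemma}

\begin{proof}
Work under $\PP^{\oM}$, and let $\EE_t$ denote expectation given the first $t-1$ rounds and $\bpi_t$. Let $X_t$ be the square root of the density, at $o_t$, of the absolutely continuous part of $M(\bpi_t)$ with respect to $\oM(\bpi_t)$. With $h_t=D_{\rm H}^2(M(\bpi_t),\oM(\bpi_t))$, we have $\EE_tX_t=1-h_t$ and $\EE_tX_t^2\le1$. Define
\[
Y_0=1,\qquad Y_t=\min\{1,\,Y_{t-1}X_t\}.
\]
Since $0\le Y_{t-1}\le1$,
\[
\EE_t(1-Y_t)^2\le\EE_t(1-Y_{t-1}X_t)^2\le1-2Y_{t-1}(1-h_t)+Y_{t-1}^2\le(1-Y_{t-1})^2+2h_t.
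\]
Summing over $t$ gives $\EE^{\oM}(1-Y_T)^2\le2T\,H_q(M,\oM)$. The learner's kernels are the same under both models and $Y_T\le\prod_tX_t$, so
\[
\EE^Mf\ \ge\ \EE^{\oM}\Big[f\prod_tX_t^2\Big]\ \ge\ \EE^{\oM}[fY_T^2].
\]
Now take $L^2(\PP^{\oM})$ norms in $\sqrt f\le\sqrt f\,Y_T+(1-Y_T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\dec_\eps>0$. Fix $0<d<\dec_\eps$ and a reference model $\oM$ at which the inner value in \eqref{eq:dec} exceeds $d$. Take $q$ from Lemma~\ref{lem:clip}, and call $\cP$ \emph{close} if $\inf_{M\in\co(\cP)}H_q(M,\oM)\le\eps^2$. By the choice of $\oM$,
\begin{equation}\label{eq:hard}
\text{for every $p\in\Delta(\Pi)$, some close $\cP$ has $L(\cP,p)>d$.}
\end{equation}
Each $M\in\co(\cP)$ is simulated by a stationary environment, so $\EE^ML(\cP,\hpi)\le R$. Hence, for every close $\cP$ and $s>0$, the lemma gives
\begin{equation}\label{eq:transfer}
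\sqrt{R/s}\ \ge\ \sqrt{\EE^{\oM}\min\{1,L(\cP,\hpi)/s\}}-\eps\sqrt{2T}.
\end{equation}

(1) Let $\eps=1/(4\sqrt T)$. By \eqref{eq:hard} there is a close $\cP_0$. Applying \eqref{eq:hard} to the point mass at $\pi^{\cP_0}$ gives a close $\cP_1$ with $\rho(\pi^{\cP_0},\pi^{\cP_1})>d$. The two variables $\min\{1,L(\cP_i,\hpi)/d\}$ sum to at least $1$, so one of them has mean at least $\frac12$ under $\PP^{\oM}$. Then \eqref{eq:transfer} with $s=d$ yields $\sqrt{R/d}\ge\frac{\sqrt2}2-\frac{\sqrt2}4$, that is, $R\ge d/8$.

(2) Apply \eqref{eq:hard} to the law of $\hpi$ under $\PP^{\oM}$. Then \eqref{eq:transfer} with $s=1$ yields $\sqrt R\ge\sqrt d-\eps\sqrt{2T}$.

In both parts, let $d\uparrow\dec_\eps$. The last claim of the theorem follows from $(1-1/\sqrt{12})^2>\frac12$. \qed

\section{Algorithm and Guarantees}\label{app:upper}

Let Assumption~\ref{as:compact} hold. Fix $\eps>0$ and a threshold $d>\dec_\eps$, and define the mistake indicator
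\[
b(\cP,p)=\mathbf 1\{L(\cP,p)>d\}.
\]
Let $W$ be the set of probability vectors on $\sP$ with positive entries. A \emph{move} $x=(p,q,u)$ consists of a proposal $p\in\Delta(\Pi)$, an exploration distribution $q\in\Delta(\bPi)$, and a measurable rule $(\bpi,o)\mapsto u(\cdot\mid\bpi,o)\in W$ for the next weights. We write $\EE_{q,M}$ for expectation over $\bpi\sim q$ and $o\sim M(\bpi)$.

\subsection{A single round}

\begin{lemma}\label{lem:step}
For every $w\in W$ and $c>1$, there is a finitely supported distribution $\sigma_w$ over moves such that
\begin{equation}\label{eq:step}
\EE_{(p,q,u)\sim\sigma_w}\,\EE_{q,M}\left[e^{\eps^2b(\cP,p)}\,\frac{w(\cP)}{u(\cP\mid\bpi,o)}\right]\le c\qquad\text{for all }\cP\in\sP,\ M\in\cP.
\end{equation}
\end{lemma}

\begin{proof}
We use only moves with $u\ge w/2$. Let $G(x;\cP,M)$ be the inner expectation in \eqref{eq:step}. It is affine in $M$.

\emph{Step 1: against any finitely supported prior $\mu$ on the pairs $(\cP,M)$ with $M\in\cP$, some move has $\EE_\mu G\le1$.}
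Write $\mu(\cP)$ for the marginal. For $\mu(\cP)>0$, define
\[
M_{\cP}=\EE_\mu[M\mid\cP]\in\co(\cP),\qquad \oM=\EE_\mu[M]\in\cM^+,\qquad r_{\cP}(\bpi,o)=\frac{dM_{\cP}(\bpi)}{d\oM(\bpi)}(o).
\]
The posterior probability of $\cP$ is $\mu(\cP)r_{\cP}$, read as $0$ when $\mu(\cP)=0$. We take versions that sum to $1$ everywhere.

Since $d>\dec_\eps$, definition \eqref{eq:dec} at $\oM$ provides $(p,q)$ such that $L(\cP,p)>d$ forces $H_q(M_{\cP},\oM)>\eps^2$. Therefore
\begin{equation}\label{eq:affinity}
\EE_{q,M_{\cP}}\big[r_{\cP}^{-1/2}\big]=1-H_q(M_{\cP},\oM)\le e^{-\eps^2b(\cP,p)}.
\end{equation}
Let $u$ be the midpoint of $w$ and the posterior. By AM--GM,
\[
u(\cP\mid\bpi,o)=\frac{w(\cP)+\mu(\cP)r_{\cP}}2\ \ge\ \sqrt{w(\cP)\mu(\cP)r_{\cP}}.
\]
Summing over the support of $\mu$, and using \eqref{eq:affinity} and Cauchy--Schwarz, we obtain
\[
\EE_\mu G=\sum_{\cP}\mu(\cP)\,G(x;\cP,M_{\cP})
\le\sum_{\cP}\sqrt{\mu(\cP)w(\cP)}\;e^{\eps^2b(\cP,p)}\,\EE_{q,M_{\cP}}\big[r_{\cP}^{-1/2}\big]
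\le\sum_{\cP}\sqrt{\mu(\cP)w(\cP)}\le1.
\]

\emph{Step 2: removing the prior.}
Put $\eta=(c-1)/2$. The integrand of $G$ lies in $[0,2e^{\eps^2}]$, and total variation distance is at most $\sqrt2D_{\rm H}$. Taking a fine net of each $\cP$, we therefore get a finite set $S$ of pairs such that each function $G(\,\cdot\,;\cP,M)$ is uniformly within $\eta$ of $G(\,\cdot\,;s)$ for some $s\in S$.

The convex hull of the vectors $(G(x;s))_{s\in S}$, as $x$ ranges over moves, must meet the orthant $(-\infty,1+\eta)^S$. Otherwise a hyperplane in $\mathbb R^S$ separates the two sets. The orthant is unbounded below in each coordinate, so the normal can be scaled to a probability vector $\mu$ on $S$. Then $\EE_\mu G\ge1+\eta$ for every move, contradicting Step~1. A point of the intersection is a finite mixture $\sigma_w$ of moves, and it satisfies \eqref{eq:step} with bound $1+2\eta=c$.
\end{proof}

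\subsection{Counting mistakes}

The learner applies Lemma~\ref{lem:step} in every round, with $c=2^{1/T}$.

\begin{algorithm}[H]
\caption{Reweighting with a loss threshold}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $w_1$ be uniform on $\sP$.
\FOR{$t=1,\dots,T$}
\STATE Draw $(p_t,q_t,u_t)\sim\sigma_{w_t}$, play $\bpi_t\sim q_t$, and observe $o_t$.
\STATE Set $w_{t+1}=u_t(\cdot\mid\bpi_t,o_t)$.
\ENDFOR
\STATE Return the proposals $p_1,\dots,p_T$ and the counts $B(\cP)=\sum_{t=1}^Tb(\cP,p_t)$ for $\cP\in\sP$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:mistakes}
In every adaptive environment, $B(\cPs)<2\eps^{-2}\log(|\sP|/\delta)$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Since $w_1(\cPs)=1/|\sP|$ and $w_{T+1}(\cPs)\le1$,
\[
e^{\eps^2B(\cPs)}\le|\sP|\prod_{t=1}^T e^{\eps^2b(\cPs,p_t)}\frac{w_t(\cPs)}{w_{t+1}(\cPs)}.
\]
Given the past and $M^t$, the $t$-th factor has mean at most $2^{1/T}$, by \eqref{eq:step}. Hence $\EE\,e^{\eps^2B(\cPs)}\le2|\sP|$. Markov's inequality and $\log(2|\sP|/\delta)\le2\log(|\sP|/\delta)$ finish the proof.
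\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We argue on the event of Proposition~\ref{prop:mistakes}.

(1) Take $\eps=2\oeps(T)$, so that $B(\cPs)<T/2$. Choose $d>\dec_\eps$ so that none of the finitely many distances $\rho(\pi^{\cP},\pi^{\cP'})$ lies in $(2\dec_\eps,2d]$. Output $\pi^{\hP}$, where $\hP$ minimizes $B$. Since $B(\hP)+B(\cPs)<T$, some proposal $p_t$ is a mistake for neither constraint. By \eqref{eq:tri},
\[
\Risk=\rho(\pi^{\cPs},\pi^{\hP})\le L(\cPs,p_t)+L(\hP,p_t)\le2d.
\]
By the choice of $d$, this distance is at most $2\dec_\eps$.

(2) Take $\eps=\oeps(\Delta T)$, so that $B(\cPs)<2\Delta T$, and let $d=\dec_\eps+\Delta$. Output $\widehat p=\frac1T\sum_tp_t$. Since $L\le1$, we get $\Risk\le d+B(\cPs)/T\le\dec_\eps+3\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bound is Theorem~\ref{thm:lower}(1). For the upper bound, apply Theorem~\ref{thm:upper}(1) with $\delta=1/T$, and write $\oeps=\sqrt{\log(T|\sP|)/T}$. At radius $1$ the Hellinger condition in \eqref{eq:dec} always holds, so \eqref{eq:tri} gives $\rho(\pi^{\cP},\pi^{\cP'})\le2\dec_1$ for all $\cP,\cP'$. This bounds the risk on the failure event. Since $2T\oeps\ge1$, moderate decay yields
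\[
\EE[\Risk]\le2\,\dec_{2\oeps}+\frac2T\,\dec_{2T\oeps}\le8\kappa\,\dec_{\oeps}.
\]
This completes the proof. \qed

\begin{remark}[Measurability]
The map $w\mapsto\sigma_w$ can be taken Borel with countable range. Indeed, a distribution that satisfies \eqref{eq:step} at $w$ with constant $\sqrt c$ satisfies it with constant $c$ on the open neighborhood $\{w'\in W:w'<\sqrt c\,w\}$. Countably many such neighborhoods cover $W$, and we use the first one that contains $w_t$.
\end{remark}

\begin{remark}[Private randomness]
\citet{CR25} describe a learner by kernels that depend on the observed history alone. To put Algorithm~\ref{alg:main} in this form, draw $\bpi_t$ from the $\sigma_{w_t}$-average of $q$. Then replace $p_t$, $w_{t+1}$ and each $b(\cP,p_t)$ by its average under the conditional law of the move given $\bpi_t$. The function $(b,u)\mapsto e^{\eps^2b}/u$ is convex, so Proposition~\ref{prop:mistakes} still holds by Jensen's inequality. The proof of Theorem~\ref{thm:upper} also carries over. If two averaged counts sum to less than $T$, then some move of some round is a mistake for neither constraint. If $L\le1$, an averaged proposal has loss at most $d$ plus the averaged indicator.
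\end{remark}

\end{document}
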